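# Stabilizing Constraint Horizons in Model Predictive Control of Double Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Model Predictive Control (MPC) without terminal ingredients, in which state constraints are imposed on only the first $M$ of $N\ge3$ predicted steps. We ask which constraint horizons $M$ are stabilizing whatever the safe set. The plant is a multi-axis discrete-time double integrator with unbounded inputs and separate quadratic weights on position, velocity and input. The safe sets are convex and include those given by affine Control Barrier Functions (CBFs). With at least two axes, the horizons that stabilize for all weights and all such sets are exactly $M\ge N-2$. With diagonal weights and at least four axes, they are exactly $M=1$ and $M\ge N-2$. If the three weights are proportional and the barrier rate is at least $1/2$, every $M$ is stabilizing. In the stable cases convergence is exponential, uniformly in the safe set. In the others a trajectory can diverge, which disproves the conjecture that more constrained steps always lower the closed-loop cost.

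## I. Introduction

When the safe set is control invariant, a predictive controller stays safe and feasible as soon as it constrains its first predicted state. The number of constrained steps then becomes a design parameter, distinct from the prediction horizon. Do Nascimento, Wang, Papachristodoulou and Margellos [1] call it the *constraint horizon* and give a suboptimality bound that applies once it is long enough.

In their double integrator experiment, the loop also converges for constraint horizons too short for that bound. Its cost does not increase as constraints are added, and they conjecture that more constraints give a lower cost. This suggests a question about the plant itself: which constraint horizons can be chosen without knowing the safe set?

### A. Related work

MPC with CBF constraints is studied in [2], and intermediate constraint horizons are used in current designs such as [3]. The analysis in [1] extends the relaxed dynamic programming argument of [4]. Sharper estimates are given in [5], state constraints are treated in [6], and general terminal costs in [7]. These results certify stability once the horizon is long enough relative to controllability constants of the problem. For general constrained linear MPC, global stability is undecidable [8], so a complete answer must use the structure of the plant.

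Stability need not be monotone in the prediction horizon, even without constraints [9]. CBF filters, which correspond to one constrained step, can create undesired equilibria [10]. For continuous-time linear plants, conditions for their stability and for unbounded trajectories are given in [11], and several constraints are considered in [12].

We borrow three ideas. Optimality conditions are used as quadratic inequalities, as in [13], [14]. Divergence is deduced from a real unstable eigenvalue of the constrained dynamics, as in [11]. Our candidate trajectory adapts degree elevation of Bézier curves [15].

### B. Main contributions

For the double integrator with unbounded inputs, and the convex safe sets of Definition 1, we obtain the following classification.

| Weights | Restriction | Horizons that always stabilize |
|---|---|---|
| arbitrary | at least 2 axes | exactly $M\ge N-2$ |
| diagonal | at least 4 axes | exactly $M=1$ and $M\ge N-2$ |
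| proportional | barrier rate $\gamma\ge1/2$ | all $M$ |

First, the positive results hold at every prediction horizon $N\ge3$. For this plant they remove the horizon thresholds of [1], [4]–[7]. To our knowledge this is new even for ordinary MPC, where $M=N$. The Lyapunov function in that case is a value function corrected by a multiple of the kinetic energy.

Second, in each of the first two rows a single example diverges for all the excluded horizons. With diagonal weights, one constrained step can be stabilizing while two are not.

Section II formulates the problem. Section III states and proves the results, Section IV applies them to CBF constraints and to the conjecture of [1], and Section V concludes.

## II. Constraint horizon for the double integrator – Problem formulation

Consider $m$ axes with state $x=(p,v)\in\mathbb R^m\times\mathbb R^m$, input $u\in\mathbb R^m$ and dynamics
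$$p^+=p+v,\qquad v^+=v+u. \tag{1}$$
We write $w=p+v$ for the next position and $|z|_Q^2=z^TQz$. The stage cost is
$$l(x,u)=q(x)+|u|_R^2,\qquad q(x)=|p|_{Q_p}^2+|v|_{Q_v}^2,$$
with positive definite *weights* $Q_p,Q_v,R$. For $N\ge3$ and $1\le M\le N$, the MPC problem is
$$
\begin{aligned}
V_{N,M}(x)=\min_{u_0,\dots,u_{N-1}}\ &\sum_{i=0}^{N-1}l(x_i,u_i)\\
\text{subject to }\ &(1),\quad x_0=x,\quad x_i\in\mathcal X\ \ (1\le i\le M).
\end{aligned}\tag{2}
$$
Thus $M$ counts the constrained predicted states. In the indexing of [1] it equals $N-\tilde N+1$. An input sequence together with its states is called a *plan*.

**Definition 1.** Let $0<\gamma\le1$. A closed convex set $\mathcal X$ containing the origin is *$\gamma$-admissible* if
$$(p,v)\in\mathcal X\ \Longrightarrow\ (p,0),\ (p+v,0),\ (p,-\gamma p)\in\mathcal X .$$

In words, it is safe to be at rest, to stop at the next step, and to move toward the origin at rate $\gamma$. The main example is
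$$\mathcal X_\gamma(Y)=\{(p,v):\ p\in Y,\ p+v/\gamma\in Y\}, \tag{3}$$
where $Y$ is closed and convex and contains the origin. Section IV identifies (3) with CBF constraints.

For $x\in\mathcal X$, the *stopping plan* $u_0=-v$, $u_1=\dots=u_{N-1}=0$ is feasible. Hence (2) has a unique solution. Its first input $\mu(x)$ defines a closed loop that stays in $\mathcal X$, with cost
$$J_\infty^{N,M}(x(0))=\sum_{k=0}^\infty l\big(x(k),\mu(x(k))\big).$$

**Definition 2.** Fix $N$, $\gamma$ and the weights. The horizon $M$ is *universal* if there are $C>0$ and $\lambda\in(0,1)$ such that $|x(k)|\le C\lambda^k|x(0)|$ for every $\gamma$-admissible $\mathcal X$, every $x(0)\in\mathcal X$ and every $k\ge0$.

Since $V_{N,M}\ge q$, a universal horizon gives an estimate $\alpha J_\infty^{N,M}\le V_{N,M}$ of the type sought in [1], with $\alpha>0$ independent of $\mathcal X$.

**Remark 1.** The sampling time has been scaled to one. The zero-order-hold model $z^+=z+v+u/2$ becomes (1) under $p=z-v/2$. Our results apply to it when the cost and constraints are written in terms of $p$.

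## III. Main results

### A. Universal constraint horizons

**Theorem 1.** *Let $N\ge3$ and $0<\gamma\le1$. The horizon $M$ is universal in each of the following cases:*

- *(a) $M\ge N-2$;*
- *(b) $M=1$ and the weights are diagonal;*
- *(c) $Q_p=aR$ and $Q_v=bR$ for scalars $a,b>0$, and $\gamma\ge1/2$.*

**Theorem 2.** *Let $0<\gamma\le1$.*

- *(a) For $N\ge4$ and $m\ge2$, there are weights, a polyhedron $Y$ with the origin in its interior, and a state in $\mathcal X_\gamma(Y)$ from which the closed loop diverges exponentially for every $M\in\{1,\dots,N-3\}$.*
- *(b) For $N\ge5$ and $m\ge4$, the same holds with diagonal weights for every $M\in\{2,\dots,N-3\}$.*

Before the proofs, we comment on Theorem 1(a). For scalar weights $a$ and $b$, the ratio $V_{N,M}/q$ is at least $1+a/b$ at the states $(0,v)$ with $v\neq0$. Estimates based on this ratio, such as [5], therefore give no certificate at fixed $N$ once $a/b$ is large. We use instead the function
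$$W(x)=V_{N-1,M-1}(x)-|p|_{Q_p}^2+\frac{2}{N-1}|v|_R^2, \tag{4}$$
where $V_{N-1,M-1}$ is defined as in (2), with no constraint if $M=1$.

**Proposition 1.** *Let $M\ge N-2$, let $\mathcal X$ be $\gamma$-admissible, and let $x\in\mathcal X$. If $u_0,\dots,u_{N-2}$ is optimal for $V_{N-1,M-1}(x)$, then the closed-loop successor $x^+$ satisfies*
$$W(x^+)\le W(x)-|v|_{Q_v}^2-|\mu(x)|_R^2-\frac2{N-1}\sum_{i=0}^{N-2}|u_i|_R^2. \tag{5}$$

In particular, the total velocity and input cost of the closed loop is at most $W(x(0))$.

**Remark 2.** Theorem 1(a) has no analogue for the triple integrator. Take $N\ge4$, no constraints, unit input weight and state weight $\varepsilon I$. All gains are $O(\varepsilon)$, and the position gain is $c\varepsilon+O(\varepsilon^2)$ with $c>0$. The poles are then $1+(-c\varepsilon)^{1/3}+o(\varepsilon^{1/3})$, and two of them are unstable for small $\varepsilon$.

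All stability proofs end with the following standard criterion.

**Lemma 1.** *Suppose that on each $\gamma$-admissible set there is a function $E$, nonincreasing along the closed loop, such that*
$$c_1|x|^2\le E(x)\le c_2|x|^2,\qquad E(x(k+2))\le E(x(k))-c_3|x(k)|^2,$$
*with positive constants independent of the set. Then $M$ is universal.*

Indeed, $E$ contracts by the factor $1-c_3/c_2$ every two steps.

### B. Proof of stability for $M\ge N-2$

We lengthen a plan by stretching it in time and shrinking it toward its first predicted position. Put $\theta=(N-3)/(N-1)$, so that $1-\theta=2/(N-1)$.

**Lemma 2.** *Let $M\ge N-2$ and $x\in\mathcal X$, and let $(x_i,u_i)$ be feasible for $V_{N-1,M-1}(x)$. There is a plan $(\hat x_i,\hat u_i)$ feasible for $V_{N,M}(x)$ with $\hat u_0=\theta u_0-(1-\theta)v$ and*
$$\sum_{j=1}^{N-1}q(\hat x_j)\le|w|_{Q_p}^2+\sum_{i=1}^{N-2}q(x_i),\qquad 
\sum_{j=1}^{N-1}|\hat u_j|_R^2\le\theta^2\sum_{i=1}^{N-2}|u_i|_R^2. \tag{6}$$

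*Proof.* Write $\bar x_j=(p_j,0)$. Set $\hat x_0=x$ and
$$(N-1)\hat x_j=\begin{cases}(N-2-j)x_j+(j-1)x_{j-1}+\bar x_j+\bar x_1,&1\le j\le N-2,\\ (N-3)x_{j-1}+\bar x_{N-2}+\bar x_1,&j=N-1,\,N.\end{cases} \tag{7}$$
Then $\hat x_1=(w,\theta v_1)$, which gives the stated $\hat u_0$. Subtracting consecutive terms shows that $\hat p_{j+1}-\hat p_j=\hat v_j$, and that $\hat u_j=\hat v_{j+1}-\hat v_j$ is given by
$$(N-1)\hat u_j=\begin{cases}(N-3-j)u_j+(j-1)u_{j-1},&1\le j\le N-3,\\ (N-3)u_{j-1},&j=N-2,\,N-1.\end{cases} \tag{8}$$

The states $x_0,\dots,x_{M-1}$ lie in $\mathcal X$, and $M-1\ge N-3$. By admissibility, $\bar x_1,\dots,\bar x_{N-2}$ also lie in $\mathcal X$. The coefficient of $x_j$ in (7) vanishes at $j=N-2$. Hence every $\hat x_j$ with $j\le M$ is a convex combination of points of $\mathcal X$, and the plan is feasible.

Apply convexity of $q$ to (7). Bound the next-to-last term of each line using $q(\bar x_i)\le q(x_i)$, and sum over $1\le j\le N-1$. Before division by $N-1$, the total coefficients are:

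- $(N-2-i)+i+1=N-1$ for $q(x_i)$ with $1\le i\le N-3$;
- $1+(N-3)+1=N-1$ for $q(x_{N-2})$;
- $N-1$ for $q(\bar x_1)=|w|_{Q_p}^2$.

This proves the first inequality in (6).

By (8), $(\hat u_1,\dots,\hat u_{N-1})$ is obtained from $(u_1,\dots,u_{N-2})$ by a nonnegative matrix whose row and column sums are at most $\theta$. The Cauchy–Schwarz inequality gives the second inequality. ∎

*Proof of Proposition 1.* Write $V'=V_{N-1,M-1}$ and $u=\mu(x)$. Apply Lemma 2 to the optimal plan for $V'(x)$. By (6), the cost $\hat J$ of the new plan satisfies
$$\hat J\le V'(x)+|w|_{Q_p}^2+|\hat u_0|_R^2-|u_0|_R^2-(1-\theta^2)\sum_{i=1}^{N-2}|u_i|_R^2 .$$

The feasible set of (2) is convex, and the objective remains convex when the cost of the first input is removed. Together with the principle of optimality, this gives
$$\hat J\ge V_{N,M}(x)+|\hat u_0-u|_R^2=q(x)+|u|_R^2+V'(x^+)+|\hat u_0-u|_R^2 .$$

Finally, the formula for $\hat u_0$ gives
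$$
\begin{aligned}
|\hat u_0|_R^2-|\hat u_0-u|_R^2&=\theta\big(2u_0^TRu-|u|_R^2\big)-(1-\theta)\big(2v^TRu+|u|_R^2\big)\\
&\le\theta|u_0|_R^2-(1-\theta)\big(|v^+|_R^2-|v|_R^2\big).
\end{aligned}
$$
Combining the three displays, and using $p^+=w$ and $1-\theta^2\ge1-\theta$, yields (5). ∎

*Proof of Theorem 1(a).* All constants below are independent of $\mathcal X$. We have $W(x)\ge|v|_{Q_v}^2+|w|_{Q_p}^2$, and the stopping plan gives $W(x)\le c_2|x|^2$.

Let $(x_i^*,u_i^*)$ solve (2) at $x=x(k)$, and put $r=|v|+\sum_i|u_i^*|$. The inputs $u_1^*,\dots,u_{N-1}^*$ are optimal for $V_{N-1,M-1}(x(k+1))$. Applying (5) at times $k$ and $k+1$ therefore gives
$$W(x(k+2))\le W(x(k))-cr^2$$
for some $c>0$.

The plan with $\tilde x_1=(w,-\gamma w)$ and $\tilde x_i=((1-\gamma)w,0)$ for $i\ge2$ is feasible. First-order optimality gives
$$0\le\sum_{i=0}^{N-1}\Big[p_i^{*T}Q_p(\tilde p_i-p_i^*)+v_i^{*T}Q_v(\tilde v_i-v_i^*)+u_i^{*T}R(\tilde u_i-u_i^*)\Big].$$
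Since $p_i^*=w+O(r)$ and $v_i^*,u_i^*=O(r)$, the right side equals $-(N-2)\gamma|w|_{Q_p}^2+O(r|w|+r^2)$. Hence $|w|=O(r)$, and so $|x|=O(r)$. Lemma 1 applies. ∎

### C. Proof of stability for diagonal and proportional weights

Multiplying $p$, $v$ and $u$ by $R^{1/2}$ preserves (1) and admissibility. We may thus assume that $R=I$ and that $Q_p,Q_v$ are diagonal.

On an axis with weights $a,b$, write the unconstrained $i$-stage value function as $\pi_ip^2+2g_ipv+d_iv^2$. Put $s_i=1+d_i$ and $\tau_i=\pi_i-g_i^2/s_i\ge0$. The Riccati recursion, started at zero, is
$$\pi_{i+1}=a+\tau_i,\qquad g_{i+1}=\tau_i+\frac{g_i}{s_i},\qquad d_{i+1}=b+g_{i+1}+\frac{g_i+d_i}{s_i}. \tag{9}$$
Value functions grow with the horizon, so $\pi_i$, $d_i$ and $\tau_i$ are nondecreasing. Also $\tau_1=a$ and $\tau_i\le\pi_i\le ai$. It follows that
$$0\le g_i\le d_i,\qquad g_i^2\le as_i,\qquad g_i\le\tfrac a2\,i(i-1),\qquad g_i\ge a\ \text{ for }i\ge2. \tag{10}$$
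We abbreviate $g=g_{N-1}$ and $d=d_{N-1}$. The diagonal matrices $G_i,S_i,G,D$ collect $g_i,s_i,g,d$ over the axes.

After completing squares, the objective of (2) equals a function of $x$ plus
$$\sum_{j=0}^{N-1}|c_j|_{S_{N-1-j}}^2,\qquad c_j=v_{j+1}-S_{N-1-j}^{-1}\big(v_j-G_{N-1-j}\,p_{j+1}\big). \tag{11}$$
We call the part of this sum with $j\ge1$ the *excess* of the plan.

**Lemma 3.** *Suppose $\kappa>0$ and $e\ge0$ satisfy, on every axis,*
$$e<4\kappa g, \tag{12}$$
$$\kappa(2+d)\le2d-g. \tag{13}$$
*Suppose also that every state of every $\gamma$-admissible set has a feasible plan with $v_1=-\kappa w$ and excess at most $e|w|^2$. Then $M$ is universal.*

*Proof.* Let $c_j$ belong to the optimal plan and $\tilde c_j$ to the assumed one. The $c_j$ are affine in the inputs, so optimality gives
$$\sum_jc_j^TS_{N-1-j}(\tilde c_j-c_j)\ge0.$$
Each term with $j\ge1$ is at most $\frac14|\tilde c_j|^2_{S_{N-1-j}}$. With $u=\mu(x)$, we have $S_{N-1}c_0=u+Dv^++Gw$ and $c_0-\tilde c_0=v^++\kappa w$. Therefore
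$$(u+Dv^++Gw)^T(v^++\kappa w)\le\tfrac e4|w|^2. \tag{14}$$

Define $E(x)=|v|^2+2\kappa v^Tw+|w|_{G+\kappa D}^2$. It is positive definite, because (13) implies $\kappa\le d$. Using $w^+=w+v^+$ and $u=v^+-v$, twice (14) becomes
$$E(x^+)-E(x)\le-|u|^2-|v^+|_{2D-G-\kappa(2I+D)}^2-|w|_{2\kappa G-eI/2}^2 .$$
Over two steps, $E$ thus decreases by at least a fixed multiple of $|u(k)|^2+|w(k)|^2+|w(k+1)|^2$. Since $v(k)=w(k+1)-w(k)-u(k)$, Lemma 1 applies. ∎

*Proof of Theorem 1(b).* For $M=1$ and $\kappa\le\gamma$, the plan with $v_1=-\kappa w$ and $c_j=0$ for $j\ge1$ is feasible and has zero excess. By (10), conditions (12) and (13) hold for $e=0$ and small $\kappa$. ∎

For part (c) we need to know that $g_i$ never falls below half of an earlier value.

**Lemma 4.** *Let $t>0$ be defined by $t^2=\max_{i\le N-1}g_i$. If $g<t^2$, then $2g\ge t^2$ and $d^2\ge t^2(1+d)$.*

*Proof.* Put $\delta_i=\pi_id_i-g_i^2-bg_i$. Substitution in (9) gives $\delta_{i+1}=\delta_i/s_i+ad_{i+1}$. By induction and (10), $\delta_i\ge ad_i\ge g_i^2d_i/s_i$.

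Choose $i\le N-2$ with $g_i=t^2$. Then $g_{i+1}\le g_i$, which by (9) means $\pi_i\le(g_i^2+g_id_i)/s_i$. Hence
$$\frac{g_i^2d_i+g_id_i^2}{s_i}\ge\pi_id_i\ge g_i^2+bg_i+\frac{g_i^2d_i}{s_i},$$
so $d_i^2/s_i\ge b+t^2$. By monotonicity, $d_j^2/s_j\ge b+t^2$ for all $j\ge i$. Taking $j=N-1$ proves the second claim.

For $j=N-2$, the inequality $d_{j+1}\ge d_j$ reads $b+g+g_j/s_j\ge d_j^2/s_j$. Since $g_j/s_j\le g$ by (9), the first claim follows. ∎

*Proof of Theorem 1(c).* By part (a) we may assume $M\le N-3$. We apply Lemma 3 with plans $\tilde x_j=(\phi_jw,\psi_jw)$, where
$$\phi_1=1,\qquad\psi_1=-\kappa,\qquad\phi_{j+1}=\phi_j+\psi_j.$$
Such a plan is feasible if
$$-\phi_j/2\le\psi_j\le0\qquad(1\le j\le M), \tag{15}$$
because $\tilde x_j$ then lies in the convex hull of $0$, $(w,0)$ and $(w,-\gamma w)$.

*A speed-limited plan.* For $0<\kappa\le1/2$, put $\sigma=1-\kappa$ and
$$\psi_{j+1}=\max\Big\{\frac{\psi_j-g_i\phi_{j+1}}{s_i},\ -\kappa\phi_{j+1}\Big\},\qquad i=N-1-j .$$
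By induction, $-\kappa\phi_j\le\psi_j\le0$ and $\sigma\phi_j\le\phi_{j+1}\le\phi_j$, so (15) holds.

In (11), write $\tilde c_j=\chi_jw$. Then $\chi_j=0$ unless the second entry of the maximum is strictly larger. In that case, $-\psi_j\le\kappa\phi_{j+1}/\sigma$ and $d_i\ge g_i$ give
$$0<s_i\chi_j=(g_i-\kappa s_i)\phi_{j+1}-\psi_j\le(\sigma g_i+\kappa^2/\sigma)\,\phi_{j+1}.$$
At the $r$-th such index we have $\phi_{j+1}\le\sigma^r$, since $\phi_2=\sigma$ and each such index is followed by a contraction by $\sigma$. Moreover $g_i/\sqrt{s_i}\le\min\{t,t^2\}$. Summing the geometric series, the excess is at most $e|w|^2$ with
$$e=\frac{(\sigma^2\min\{t,t^2\}+\kappa^2)^2}{\kappa(1+\sigma)}.$$
For this plan, (12) therefore becomes
$$\sigma^2\min\{t,t^2\}+\kappa^2<2\kappa\sqrt{(1+\sigma)g}. \tag{16}$$
We use this plan in the first three of four cases.

*Case 1: $g<t^2$.* Take $\kappa=\min\{1/2,\,t/(1+t)\}$. Lemma 4 gives $g\le d^2/(1+d)$ and $d\ge t$. Thus $(2d-g)/(2+d)\ge d/(1+d)\ge\kappa$, which is (13).

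By Lemma 4 again, the right side of (16) is at least $2\kappa t\sqrt{(1+\sigma)/2}>2\kappa\sigma t$. If $t\le1$, then $\kappa=\sigma t$ and the left side equals $2\kappa\sigma t$. If $t>1$, the left side is $(t+1)/4<t/2=2\kappa\sigma t$.

*Case 2: $g=t^2\ge1$.* Take $\kappa=1/3$. Since $d\ge g\ge1$, (13) holds. The left side of (16) is at most $5t/9$, and the right side exceeds $2t/3$.

*Case 3: $g=t^2<1$ and $d\ge t(1+t)/2$.* Take $\kappa=t/(2+t)$, so that $\sigma t=2\kappa$. Condition (13) reads $d(4+t)\ge t(2+2t+t^2)$. It holds because $(1+t)(4+t)/2\ge2+2t+t^2$ for $t\le1$. The left side of (16) is $5\kappa^2$, and the right side is $4\kappa^2\sqrt{1+\sigma}/\sigma\ge4\sqrt2\,\kappa^2$.

*Case 4: $g=t^2<1$ and $d<t(1+t)/2$.* We first show that
$$a(N-2)^4\le8. \tag{17}$$
Otherwise, let $k\le N-2$ be the least integer with $z:=ka^{1/4}>8^{1/4}$. Since $a\le g<1$, we have $1.6<z<2.7$.

From the scalar state $(0,1)$, the positions are $(p_1,\dots,p_k)=(1,\dots,k)+\mathcal T\mathbf u$, where $\mathbf u$ collects the inputs. The squared Frobenius norm of $\mathcal T$ is $\sum_{j\le k}\sum_{i<j}i^2\le k^4/12$. By the triangle and Cauchy–Schwarz inequalities,
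$$\sum_{j\le k}j^2\le\Big(\frac1a+\frac{k^4}{12}\Big)\Big(a\sum_{j\le k}p_j^2+|\mathbf u|^2\Big).$$
Consequently
$$d\ge d_{k+1}\ge\frac{k^3/3+k^2/2}{1/a+k^4/12}=\frac{4z^3a^{1/4}+6z^2a^{1/2}}{12+z^4}\ge\frac45a^{1/4}+\frac23a^{1/2}.$$
The last step uses $12z^{-3}+z\le5$ and $12z^{-2}+z^2\le9$ on $[1.6,2.7]$. By convexity, these need only be checked at the endpoints.

By (10), $t^4\le a(1+d)<2a$. Hence $d>0.64t+0.46t^2>t(1+t)/2$, a contradiction. This proves (17).

Now use the plan $\psi_{j+1}=(\psi_j-g_i\phi_{j+1})/s_i$ with $i=N-1-j$, which has zero excess. Let $j\le N-3$, and suppose (15) holds at all earlier indices. Then $\phi_1,\dots,\phi_j\in[0,1]$, so
$$0\le-\psi_r\le\kappa+\sum_{i=N-r}^{N-2}g_i\qquad(r\le j).$$
Summing gives
$$\phi_j+2\psi_j\ge1-N\kappa-\sum_{i=1}^{N-2}(i-1)g_i .$$
By (10), (17) and $4i(i-1)^2<i^4-(i-1)^4$, the last sum is strictly less than $a(N-2)^4/8\le1$. For small $\kappa$, (15) therefore follows by induction. Conditions (12) and (13) hold with $e=0$. ∎

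### D. Proof of instability

The unconstrained tail lets the plan separate axes that the safe set ties together. We show that this can give the closed loop a stiffness with negative determinant.

Let $L\subset\mathbb R^m$ be a subspace. For $\mathcal X=L\times L$, the constraints in (2) say that $u_0,\dots,u_{M-1}\in L$, and the feedback is linear. Define the *stiffness* $K_M:L\to L$ by $\mu(p,0)=-K_Mp$.

**Lemma 5.** *Let $Y=L+B$, where $B$ is a cube in $L^\perp$ centered at the origin. There is a state in $\mathcal X_\gamma(Y)$ from which the closed loop diverges exponentially for every $M$ with $\det K_M<0$.*

*Proof.* Fix such an $M$. The closed-loop matrix $F$ on $L\times L$ satisfies
$$I-F=\begin{pmatrix}0&-I\\K_M&*\end{pmatrix}.$$
Thus $\det(I-F)=\det K_M<0$, and $F$ has a real eigenvalue $\lambda>1$. Let $\zeta$ be a corresponding left eigenvector.

Membership in $\mathcal X_\gamma(Y)$ depends only on the $L^\perp$ components of $p$ and $v$, and these are bounded on that set. The $L^\perp$ components of the optimal $u_0,\dots,u_{M-1}$ are therefore uniformly bounded. Every plan that shares these components is feasible. Hence the optimal plan solves the equality-constrained problem in which they are fixed, and it is a linear function of them and of $x$.

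The component $\xi$ of the state in $L\times L$ consequently obeys $\xi^+=F\xi+O(1)$. So $|\zeta^T\xi^+|\ge\lambda|\zeta^T\xi|-c$ for some constant $c$. This forces exponential growth when $|\zeta^T\xi(0)|>c/(\lambda-1)$.

There are finitely many $M$. Choose a point of $L\times L$ outside the corresponding hyperplanes $\zeta^T\xi=0$, and scale it up. ∎

*Proof of Theorem 2.* It suffices to treat $m=2$ and $m=4$, since further axes can be left uncoupled and unconstrained. By Lemma 5, we need $\det K_M<0$ for all the stated $M$. Each small parameter below is chosen for these finitely many $M$ at once.

Let $\mathbf 1=(1,1)^T$ and $n=N-2$. Put $T_k=k(k+1)/2$ for $k\ge0$ and $T_k=0$ for $k<0$. Let $H^{(k)}$ have entries $\max\{k-\max(i,j),0\}$ for $0\le i,j<N$. A planar plan with inputs $\mathbf u$ that starts at rest satisfies
$$\sum_{i=0}^{k+1}(p_i-p_0)=\sum_jT_{k-j}u_j,\qquad\sum_{i=0}^k(\mathbf 1^Tv_i)^2=\mathbf u^T(H^{(k)}\otimes\mathbf 1\mathbf 1^T)\mathbf u. \tag{18}$$

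*(a)* Take $L=\mathbb Re_1$, $f=(\eta,1)^T$ and, at first, the semidefinite state weights in
$$R=I,\qquad Q_p=\varepsilon ff^T,\qquad Q_v=b\mathbf 1\mathbf 1^T.$$
Let $\Pi$ delete the second coordinate of $u_0,\dots,u_{M-1}$, and let $\mathbf f$ have blocks $T_{n-j}f$. By (18), the optimal plan from $(e_1,0)$ is
$$\mathbf u=-\varepsilon\eta\big[I+b\,\Pi(H^{(N-1)}\otimes\mathbf 1\mathbf 1^T)\Pi\big]^{-1}\Pi\mathbf f+O(\varepsilon^2).$$
Thus $K_M=\varepsilon\eta\,k_M(b,\eta)+O(\varepsilon^2)$, where $k_M$ is continuous and
$$k_M(b,0)=-b\sum_{j=M}^{n-1}(N-1-j)T_{n-j}+O(b^2).$$
The sum is positive because $M\le n-1$. Choosing $b$, then $\eta$, then $\varepsilon$ small and positive gives $K_M<0$. Adding a small multiple of $I$ to $Q_p$ and $Q_v$ preserves this sign and makes them positive definite.

*(b)* Let $f=(1,-\eta)^T$ and $L=\{(y_1,y_2,f^Ty,\mathbf 1^Ty):y\in\mathbb R^2\}$. Take
$$R=\operatorname{diag}(1,1,\rho,\rho),\quad Q_p=\operatorname{diag}(\varepsilon,\rho,\varepsilon,\rho),\quad Q_v=\operatorname{diag}(\rho,\rho,\rho,b).$$
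Start at rest in $L$, and let $y_i,\nu_i,\omega_i$ denote the first two coordinates of $p_i,v_i,u_i$. These determine the other two coordinates of $p_0,\dots,p_{M+1}$ and of $v_0,\dots,v_M$.

Minimize the objective over the last two coordinates of $u_M,\dots,u_{N-1}$. As $\rho\to0$, the resulting quadratic form in $(y_0,\omega)$ converges to
$$\sum_{j=0}^{N-1}|\omega_j|^2+b\sum_{i=0}^M(\mathbf 1^T\nu_i)^2+\varepsilon\sum_{i=0}^{M+1}(f^Ty_i)^2+\varepsilon\sum_{i=0}^{n+1}(e_1^Ty_i)^2. \tag{19}$$
Indeed, (19) is a lower bound, because the omitted terms are nonnegative. For an upper bound, set the third position to zero from step $M+2$ on, and the fourth velocity to zero from step $M+1$ on. The omitted terms then equal $\rho$ times a fixed quadratic form.

Since (19) is strictly convex in $\omega$, the stiffness in the coordinates $y$ converges to that of (19). To compute it, put $\Lambda=bH^{(M)}(I+2bH^{(M)})^{-1}$, so that
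$$\big(I+bH^{(M)}\otimes\mathbf 1\mathbf 1^T\big)^{-1}=I-\Lambda\otimes\mathbf 1\mathbf 1^T.$$
By (18), the stiffness of (19) is
$$\varepsilon\big(\Gamma_Mff^T+\Gamma_ne_1e_1^T\big)+O(\varepsilon^2),\qquad\Gamma_k=T_k(I-r_k\mathbf 1\mathbf 1^T),$$
where, for $k\ge M$,
$$r_k=\sum_j\Lambda_{0j}\frac{T_{k-j}}{T_k}=b\sum_{j=0}^{M-1}(M-j)\Big(1-\frac jk\Big)\Big(1-\frac j{k+1}\Big)+O(b^2).$$
Every term with $j\ge1$ is strictly increasing in $k$. Since $2\le M<n$, we get $r_n>r_M$ for small $b>0$. Finally,
$$
\begin{aligned}
\det\big(\Gamma_Mff^T+\Gamma_ne_1e_1^T\big)&=\det[\Gamma_Mf,\ \Gamma_ne_1]\,\det[f,\ e_1]\\
&=\eta\,T_MT_n\big(r_M-r_n+O(\eta)\big).
\end{aligned}
$$
Choosing $b$, $\eta$, $\varepsilon$ and $\rho$ small and positive, in that order, gives $\det K_M<0$. ∎

## IV. Application: Safety Critical Control

### A. Control Barrier Functions

Let $Y$ be defined by finitely many affine inequalities $h_r(p)\ge0$, with $h_r(0)\ge0$. Then
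$$\gamma\,h_r(p+v/\gamma)=h_r(p^+)-(1-\gamma)h_r(p).$$
Hence $x\in\mathcal X_\gamma(Y)$ says exactly that the position is safe and that the CBF inequalities of [1], [2] hold with rate $\gamma$. Theorem 1 applies to any number of such barriers, with constants independent of their number and location. Part (c) covers the rate $\gamma=0.8$ used in [1].

A speed limit $v\in\mathcal V$ may be added when $Y$ is bounded and $\mathcal V$ is a closed convex neighborhood of the origin. The resulting set is $\gamma'$-admissible for any $\gamma'\in(0,\gamma]$ with $-\gamma'Y\subseteq\mathcal V$, so parts (a) and (b) still apply. The experiment in [1] also bounds the inputs, and is therefore not itself covered by Theorem 1.

### B. Closed-loop cost

The negative results carry over to compact state and input sets, as assumed in [1].

**Corollary 1.** *Let $N\ge5$, $m=4$ and $C>0$. There are diagonal weights, compact polytopes $\mathcal X$ and $\mathcal U$ with the origin in their interiors, and a state $x\in\mathcal X$ with the following properties. The set $\mathcal X$ is control invariant with inputs in $\mathcal U$. With $u_i\in\mathcal U$ added to (2) at every step,*
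$$J_\infty^{N,M}(x)>C\max\big\{J_\infty^{N,1}(x),\ J_\infty^{M+2,M}(x)\big\}\qquad(2\le M\le N-3).$$

*Proof.* Take the weights, the set $Y$ and the state $x$ from Theorem 2(b). The costs on the right are finite by Theorem 1(a),(b). By some time $k_0$, each diverging trajectory has accumulated more than $C$ times the largest of them.

Consider the optimal plans along the convergent trajectories and along the first $k_0$ steps of the diverging ones. They form a bounded family, by comparison with the stopping plan. Intersect $Y$ with a box large enough that all these plans remain feasible, and let $\mathcal X$ be the resulting set (3). Let $\mathcal U$ be a box containing their inputs, and containing $-v$ for every $(p,v)\in\mathcal X$.

The stopping plan makes $\mathcal X$ control invariant. The plans above remain optimal, so the inequality persists. ∎

Adding one constrained step can therefore raise the closed-loop cost by an arbitrarily large factor, which disproves the conjecture in [1] as a general statement. Taking $M=N-3$ shows that adding one unconstrained prediction step can do the same.

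## V. Conclusion

For double integrators with unbounded inputs and admissible convex safe sets, constraining all but at most two predicted steps is stabilizing at every prediction horizon $N\ge3$. With diagonal weights, so is constraining a single step. Every horizon in between can fail with diagonal weights on four axes, but none fails when the weights are proportional and $\gamma\ge1/2$.

The counterexamples use widely separated weights, and we make no claim about how often they arise in practice. Three cases remain open: diagonal weights on two or three axes, proportional weights with $\gamma<1/2$, and stability under input bounds.
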